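# A convergence law for two-variable relational credal networks with coupled parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a relational credal network with coupled parameters, all groundings of a root relation share one unknown probability from an interval. If the interval reaches 0 or 1, the value that maximizes the probability of a query may drift with the domain size, and the classical zero-one law no longer applies. We prove that, for coupled networks specified in the two-variable fragment of first-order logic, lower and upper probabilities nevertheless converge as the domain grows. Evidence on root atoms is allowed, as is further evidence whose probability, given the former, stays bounded away from zero. The law follows from a uniform result: the probability of a two-variable formula, as a function of the domain size and of all parameters, can be uniformly approximated by step functions definable in the real exponential field. In particular, two-variable logic has a convergence law whenever the probabilities of its relations are logarithmico-exponential functions of the domain size. Upper probabilities can fail to converge with three variables, with decoupled parameters, and with unrestricted evidence.

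*Keywords:* Credal networks; Two-variable logic; Convergence laws; O-minimality

## 1. Introduction

A relational credal network describes a population through logical definitions and interval-valued assessments. Cozman and Mauá [4] gave two semantics for such networks. With *decoupled* parameters, each ground root atom takes its own probability from the interval. With *coupled* parameters, all groundings of a relation take the same probability. They observed that coupled upper probabilities need not be attained at endpoints, and they left the general analysis of coupled intervals open.

A basic question about any relational model is whether its answers stabilize in large populations. If they do not, the model is of little use unless the population size is known precisely. For fixed probabilities, the zero-one law of first-order logic shows that unconditional answers stabilize. An upper probability, however, is maximized separately for each domain size $N$. The maximizing parameters may be of order $1/N$, or $(\log N)/N$, or lie on several interacting scales. First-order logic is known to behave badly in such regimes [19].

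In this paper we settle the question for the two-variable fragment. This is the standard language of lifted inference [20], and it contains the description logics DLDiet, $\mathcal{EL}$ and $\mathcal{ALC}$ mentioned in [4]. For coupled networks in this fragment, with arbitrary intervals, lower and upper probabilities converge, provided that the evidence on non-root atoms does not become vanishingly unlikely.

We derive this from a stronger theorem. Up to any fixed error, the probability of a two-variable formula is a step function of the domain size and the parameters, with steps definable in the real exponential field. This one statement covers dense regimes, sparse regimes and all the thresholds between them. It is qualitative: we obtain neither a rate of convergence nor an algorithm for the limit.

Section 2 collects background, and Section 3 presents the main results. Section 4 develops tools that Section 5 applies to two-variable networks. Section 6 shows that none of the three hypotheses (two variables, coupling, restricted evidence) can be dropped. Section 7 concludes.

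## 2. Background: relational credal networks, and some model theory

### 2.1. Relational credal networks

We use the framework of [4]. A network is a directed acyclic graph whose nodes are relations. Each root has an assessment $\mathbb P(X(x_1,\dots,x_k)=1)\in[\alpha,\beta]$. Each other node has a definition axiom $X(x_1,\dots,x_k)\Leftrightarrow\phi$, where $\phi$ is a function-free first-order formula, with equality and without constants, in the parents of $X$. The network is *two-variable* if its axioms use only the logical variables $x$ and $y$, which may be quantified repeatedly.

A query $Q$ is an assignment to a ground atom, and evidence $\mathbf E$ is a finite set of such assignments. The individuals they mention are *named*. We may assume that there is at least one named individual, and we consider domains that contain all of them.

Suppose there are $\ell$ roots. A vector $\theta\in[0,1]^\ell$ and a domain size $N$ define a measure $\mathbb P_{N,\theta}$, under which the ground root atoms are independent and each has the probability that $\theta$ gives to its relation. Let $\Theta$ be the product of the intervals. The coupled upper probability is

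$$\overline{\mathbb P}_N(Q\mid\mathbf E)=\sup\{\mathbb P_{N,\theta}(Q\mid\mathbf E):\ \theta\in\Theta,\ \mathbb P_{N,\theta}(\mathbf E)>0\}.$$

The lower probability $\underline{\mathbb P}_N$ is the corresponding infimum. Taking convex hulls, as in [4], changes neither value.

### 2.2. The real exponential field

*Definable* means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. We need two facts.

**(F1)** This structure is o-minimal [22]: every definable subset of $\mathbb R$ is a finite union of points and intervals. Consequently, the number of these pieces is bounded in each definable family, and definable functions of one variable are piecewise $C^k$ for each $k$ [21].

**(F2)** In any elementary extension, an element definable from given parameters is a coordinate of a nonsingular solution of a square system of polynomial equations in $y_1,\dots,y_n,e^{y_1},\dots,e^{y_n}$. The coefficients lie in the ring generated by the parameters and their exponentials [11, 22].

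### 2.3. Nonstandard notation

To handle all scales together, we work in a $(2^{\aleph_0})^+$-saturated nonstandard extension ${}^*\mathbb R$; see [9]. We write

- $u\approx v$ if $u-v$ is infinitesimal, and $u\sim v$ if $u/v\approx1$;
- $u\ll v$ if $u/v\approx0$, and $u\asymp v$ if $u/v$ and $v/u$ are both finite.

The standard part is $\operatorname{st}$. Constants in $O(\cdot)$ are standard, and $\operatorname{polylog}(n)$ means $(\log n)^k$ for some standard $k$. *Almost surely* refers to Loeb measure, the countably additive measure induced by an internal probability.

Two tuples are *indistinguishable* if they lie in the same definable sets. A $[0,1]$-valued function $F$ of real and integer arguments is *tame* if, for every $\varepsilon>0$, its domain has a finite partition on whose pieces $F$ varies by at most $\varepsilon$, each piece being cut out by a definable set and by congruences on the integer arguments.

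By saturation, $F$ is tame if and only if $F(u)\approx F(u')$ whenever $u,u'$ are indistinguishable and their integer coordinates agree modulo every standard integer. The same equivalence holds with congruences omitted from both sides.

## 3. The convergence law

### 3.1. Two examples

**Example 1.** Take the $N$ prisoners of [4, Example 11], with $\mathbb P(E(x))\in[0,1]$. Let $U$ say that exactly one prisoner is executed. For every fixed $\theta$, the probability $N\theta(1-\theta)^{N-1}$ of $U$ tends to 0. Yet $\overline{\mathbb P}_N(U)=(1-1/N)^{N-1}$ tends to $1/e$. So the limit and the supremum cannot be exchanged. □

**Example 2.** Let $\mathbb P(A(x))=\theta$, $\mathbb P(R(x,y))=1/2$, and $Q\Leftrightarrow\forall x\exists y\,(A(y)\wedge R(x,y))$. Given $|A|=k$, the query has probability $(1-2^{-k})^N$. If $N\theta=\log_2N+t\sqrt{\log_2N}$, its probability tends to the standard normal distribution function at $t$. Thus two variables suffice to detect the Gaussian fluctuations of a small set. □

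### 3.2. Main results

**Theorem 3.** *Fix a two-variable network, a finite set $\mathbf A$ of assignments, and a finite set $\mathbf E_0$ of assignments to root atoms. For every $\varepsilon>0$ there is a partition of $\mathbb R\times[0,1]^\ell$ into finitely many definable sets such that*

$$|\mathbb P_{N,\theta}(\mathbf A\mid\mathbf E_0)-\mathbb P_{N',\theta'}(\mathbf A\mid\mathbf E_0)|\le\varepsilon$$

*whenever $(N,\theta)$ and $(N',\theta')$ lie in the same piece and both probabilities are defined.*

The proof occupies Sections 4 and 5. We first draw the consequences.

Let $\mathbf E_0$ be the part of the evidence $\mathbf E$ that concerns root atoms. Call $\mathbf E$ *regular* if there is $c>0$ such that, for all large $N$, some $\theta\in\Theta$ gives $\mathbf E_0$ positive probability and

$$\mathbb P_{N,\theta}(\mathbf E)\ge c\,\mathbb P_{N,\theta}(\mathbf E_0)\quad\text{for all }\theta\in\Theta.$$

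Empty evidence is regular. So is any evidence on root atoms that has positive upper probability.

**Theorem 4.** *For every two-variable network with coupled parameters, every query $Q$, and all regular evidence $\mathbf E$, both $\underline{\mathbb P}_N(Q\mid\mathbf E)$ and $\overline{\mathbb P}_N(Q\mid\mathbf E)$ converge as $N\to\infty$. This remains true if $\Theta$ is replaced, here and in the definition of regularity, by a definable family of sets $\Theta_N\subseteq[0,1]^\ell$.*

**Proof.** Apply Theorem 3 to $\{Q\}\cup\mathbf E$ and to $\mathbf E$, and take a common refinement of the two partitions. Intersect each piece with the definable set where $\theta\in\Theta_N$ and $\mathbf E_0$ has positive probability. For large $N$, regularity implies that $\mathbb P_{N,\theta}(Q\mid\mathbf E)$ varies by at most $2\varepsilon/c$ on each piece.

By (F1), the projection of a piece on the $N$-axis is either bounded above or contains a half-line. Hence all sufficiently large $N$ meet the same pieces. Their upper probabilities differ by at most $2\varepsilon/c$, and so do their lower probabilities. Both sequences are therefore Cauchy. □

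Taking each $\Theta_N$ to be a single point gives a result on precise random structures.

**Corollary 5.** *Let $\theta_1(N),\dots,\theta_\ell(N)\in[0,1]$ be definable functions; for instance, functions built from $N$ and real constants by arithmetic operations, $\exp$ and $\log$. Let ground atoms hold independently, those of the $i$th relation with probability $\theta_i(N)$. Then the probability of every two-variable sentence converges.*

### 3.3. Related literature: limit laws

For constant probabilities, convergence follows from the zero-one law [7, 8]. That law has been extended to several kinds of relational Bayesian networks [5, 10, 13]. Cozman and Polastro [6] discuss shared interval parameters and unknown domain sizes for probabilistic $\mathcal{ALC}$.

For probabilities that depend on $N$, first-order limit laws hold in particular ranges [14, 15, 19], and finite-variable logics have been studied at probabilities $N^{-\alpha}$ [16]. Shelah and Spencer [19] showed that first-order convergence fails for graphs with edge probability $N^{-\alpha}$ when $\alpha\in(0,1)$ is rational. Thus Corollary 5 is false for unrestricted first-order logic. To our knowledge, no earlier result treats two-variable logic uniformly over all parameter values, as upper probabilities require.

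## 4. Integrals, sums, and sparse graphs

We will approximate probability mass functions by definable functions and then sum them. This section supplies the tools.

### 4.1. Integrals of definable functions

Karpinski and Macintyre [12] approximate volumes of definable subsets of the unit cube with additive error. We need relative error on unbounded sets. The argument is a parametric version of Rosenlicht's asymptotic integration in Hardy fields of finite rank [18].

**Lemma 6.** *Let $f(a,x)\in[0,\infty]$ be definable, with $x\in\mathbb R^d$, and let $\varepsilon>0$. There is a definable $J(a)\in[0,\infty]$ that is within a factor $1+\varepsilon$ of $\int f(a,x)\,dx$ for every $a$.*

**Proof.** By Tonelli's theorem we may take $d=1$. It suffices to find finitely many definable functions $G_j(a,x)$ with the following property: for every $a$, at all but finitely many $x$ with $0<f(a,x)<\infty$, some $\partial_xG_j$ is within a factor $1+\varepsilon$ of $f$. Indeed, (F1) then splits the line definably into boundedly many intervals, on each of which $f$ is $0$, or $\infty$, or is approximated by a single $\partial_xG_j$. We add the corresponding increments.

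Suppose that no finite list works. Saturation then gives nonstandard $a$ and $x$ as follows. Let $\mathbb F$ be the elementary substructure consisting of the values of definable functions at $a$. Then $x\notin\mathbb F$, we have $0<f(a,x)<\infty$, and no $\mathbb F$-definable $G$ satisfies $G'(x)\asymp f(a,x)$. (Such a $G$ could be rescaled by a real constant.)

All functions below are $\mathbb F$-definable and are compared at $x$. By (F1), every $\mathbb F$-definable property of $x$ holds on an interval around $x$ that contains a point of $\mathbb F$. Write $u^\dagger=u'/u$. Call $u\ne0$ *new* if there is no $c\in\mathbb F$ with $u(x)\asymp c$. We claim that

$$u\text{ new and }h(x)\text{ finite}\quad\Longrightarrow\quad h'\ll u^\dagger. \tag{1}$$

Otherwise there is an interval as above on which $h$ is monotone, $|h|\le C$ and $|u^\dagger|\le C|h'|$, with $C$ standard. Integrating from $x$ to a point $b\in\mathbb F$ of that interval gives $u(x)\asymp u(b)$, a contradiction.

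By assumption, $f/G'$ is new whenever $G'\neq0$. Hence all the functions

$$u_0=f,\qquad u_{i+1}=f/u_i^\dagger$$

are new. Put $s_i=u_{i+1}^\dagger/u_i^\dagger=u_{i+1}'/f$. By assumption, $s_i\asymp1$ is impossible.

Suppose that $s_i$ is infinite. Applying (1) to $u_i$ and $1/s_i$ gives $s_i^\dagger\ll u_{i+1}^\dagger$. As $u_{i+2}=u_{i+1}/s_i$, we obtain $s_{i+1}\approx1$, which is impossible. Therefore $u_{i+1}^\dagger\ll u_i^\dagger$ for every $i$.

It follows that a nontrivial monomial $w=\prod u_i^{k_i}$ with integer exponents has $w^\dagger\asymp u_j^\dagger$ for some $j$. Such a $w$ is new, for otherwise (1) applies to $h=\log|w/c|$. So distinct monomials with nonzero coefficients in $\mathbb F$ have distinct orders of magnitude. Hence the $u_i$ are algebraically independent over $\mathbb F$.

On the other hand, (F2) and implicit differentiation place $f$ in a field $\mathbb F(x,e^x,y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ that is closed under differentiation. This field contains every $u_i$ and has finite transcendence degree over $\mathbb F$, a contradiction. □

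In particular, the ratio of two such integrals has the same standard part at indistinguishable parameters.

### 4.2. From sums to integrals

Sums of definable functions over integers can oscillate, so a hypothesis is needed. Call $f$ *locally exponential* at $z\in{}^*\mathbb R^d$ if $f(z)>0$ and there is $g\in{}^*\mathbb R^d$ with

$$f(z+u)\sim f(z)e^{g\cdot u}\quad\text{for all finite }u.$$

This property is preserved by products and quotients. It holds if the Hessian of $\log f$ is infinitesimal at all points at finite distance from $z$. For example, Stirling's approximation to $t!$ is locally exponential at infinite $t$.

**Lemma 7.** *Let $T$, $Y_1\supseteq Y_2\supseteq\cdots$ and $f\ge0$ be definable with parameters in ${}^*\mathbb R$. Suppose that $X=\bigcap_jY_j\subseteq{}^*\mathbb R^d$ is invariant under finite translations, and that $f$ is locally exponential on $X$. Let $\rho$ be an internal mass function on ${}^*\mathbb Z^d$, of total mass at most 1, with $\rho\sim f$ at the integer points of $X$. Then the Loeb measure of $X\cap T$ under $\rho$ is*

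$$\lim_{j\to\infty}\operatorname{st}\int_{Y_j\cap T}f.$$

**Proof.** The case $d=0$ is trivial. Let $v_1,\dots,v_d$ be the unit vectors, and fix a standard $\eta\in(0,1)$. For every sufficiently large standard integer $L$, every integer point $z\in X$ satisfies

$$\sup_{u\in[0,1]^d}|f(z+u)-\rho(z)|\le\eta\Big(\rho(z)+\sum_{i,\pm}\rho(z\pm Lv_i)\Big), \tag{2}$$

$$\rho(z)\le\rho(z+lv_i)+\rho(z-lv_i)\qquad(1\le l\le L,\ 1\le i\le d). \tag{3}$$

Inequality (3) follows from $e^t+e^{-t}\ge2$. For (2), put $\gamma=\max_i|g_i|$. If $\gamma\le\eta/(4d)$, the left side is at most $\eta\rho(z)$. Otherwise it is at most $2\rho(z)e^{d\gamma}$, while some $\rho(z\pm Lv_i)$ is at least $\rho(z)e^{L\gamma}/2$.

By saturation, (2) and (3) hold on $Y_j$ for large $j$. Summing (2) shows that replacing $f$ by $\rho(z)$ on the cells $z+[0,1)^d$, for $z\in Y_j$, costs at most $(2d+1)\eta$.

By (F1), the intersection of $T$ with a line parallel to an axis has at most $B$ boundary points, with $B$ standard. Fix $u\in[0,1)^d$, and move from $z$ to $z+u$ one coordinate at a time. The integer points at which the $i$th move changes membership in $T$ meet each line in direction $v_i$ at most $B$ times. Summing (3) over $l$ shows that those in $Y_j$ have mass at most $B/L$. So replacing $1_T(z+u)$ by $1_T(z)$ costs at most $dB/L$.

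Finally, saturation gives for each $j$ an index $j'$ with $Y_{j'}+[-1,1]^d\subseteq Y_j$. Hence $\lim_j\operatorname{st}\rho(Y_j\cap T)$ and $\lim_j\operatorname{st}\int_{Y_j\cap T}f$ differ by at most $(2d+1)\eta+dB/L$. This can be made arbitrarily small. □

### 4.3. Surjections and sparse graphs

Let $\operatorname{Sur}(m,s)$ be the number of surjections from an $m$-set onto an $s$-set. For $m>s$, define $\zeta$ by $\zeta/(1-e^{-\zeta})=m/s$. Let $D_\zeta$ be a Poisson variable with parameter $\zeta$, conditioned to be positive. Its mean is $m/s$; write $\sigma^2$ for its variance. For $m=s$ put $\zeta=0$ and $D_0=1$.

The fiber sizes of a uniform surjection are distributed as $s$ independent copies of $D_\zeta$, conditioned to have sum $m$.

**Lemma 8.** *Let $m$ be infinite and $s\le m\le s\operatorname{polylog}(m)$. Put $j=m-s$. Then*

$$\frac{\operatorname{Sur}(m,s)}{m!}\sim\begin{cases}(s/2)^j/j!&\text{if }j\text{ is finite},\\[2pt](e^\zeta-1)^s\,\zeta^{-m}\,(2\pi s\sigma^2)^{-1/2}&\text{if }j\text{ is infinite}.\end{cases}$$

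*The right side is locally exponential in $(m,s)$, with $j$ held fixed in the first case. The event that the sum is $m$ has probability at least $1/m$.*

**Proof.** The left side is the coefficient of $t^j$ in $((e^t-1)/t)^s$. This gives the first case, in which the sum minus $s$ is asymptotically Poisson with mean $j$.

Let $j$ be infinite. We have $\sigma^2\asymp\zeta\asymp j/s$, and the fourth central moment of $D_\zeta$ is $O(\zeta+\zeta^2)$. The Lyapunov ratio is thus $O(1/j+1/s)$, and the sum is asymptotically normal. The sum is also log-concave. Log-concave, asymptotically normal laws with variance tending to infinity satisfy the local limit theorem [1]. Hence

$$\frac{\zeta^m\operatorname{Sur}(m,s)}{m!\,(e^\zeta-1)^s}=\mathbb P(\text{sum}=m)\sim(2\pi s\sigma^2)^{-1/2}.$$

The second derivatives of $s\log(e^\zeta-1)-m\log\zeta$ have absolute values $(m/s)^i/(s\sigma^2)$ for $i=0,1,2$. These are $O(1/j)$ if $m\le2s$, and at most $\operatorname{polylog}(m)/m$ otherwise. Also, $\sigma^2$ is a continuous positive function of $j/s$ that is asymptotic to $j/s$ at both 0 and $\infty$. So finite shifts change $s\sigma^2$ by a factor $\approx1$. □

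Next consider graphs with finitely many *kinds* of edges. Each kind has two distinct *ends* $i$ and $\bar i$, and has $m_i=m_{\bar i}$ edges. An edge of that kind attaches each of its ends to a vertex. Let $d^i_x$ count the $i$-ends at vertex $x$.

For each end, prescribe a vertex set $S_i$ of size $s_i$ and weights $\eta^i_x$ for $x\in S_i$. Put $a_{ij}=\sum_xd^i_x(d^j_x-1_{i=j})$ and

$$\Phi=\sum_i\sum_{x\in S_i}\eta^i_xd^i_x-\frac12\sum_i\frac{a_{i\bar i}}{m_i}-\frac14\sum_{i,j}\frac{a_{ij}\,a_{\bar i\bar j}}{m_im_j}.$$

Define $\widehat\Phi$ by replacing, in this expression,

- $d^i_x$ by $m_i/s_i$;
- $a_{ii}$ by $m_i\zeta_i$, where $\zeta_i$ is the parameter associated with $(m_i,s_i)$;
- $a_{ij}$ by $|S_i\cap S_j|\,m_im_j/(s_is_j)$, for $i\ne j$.

These are the expected values when the degrees are independent copies of the $D_{\zeta_i}$.

**Lemma 9.** *Let $k\ge1$ be standard. Suppose that each $m_i$ is infinite, $s_i\le m_i\ll s_i(\log m_i)^k$, and $|\eta^i_x|\le\operatorname{polylog}(m_i)/m_i$. Let $G$ range over the graphs such that*

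- *there are no loops, no two edges join the same two vertices, and a prescribed finite set of vertex pairs is avoided;*
- *$1\le d^i_x\le(\log m_i)^{k+2}$ on $S_i$, and $d^i_x=0$ elsewhere.*

*Then*

$$\sum_G\exp\Big(\sum_{i,x}\eta^i_xd^i_x\Big)\sim e^{\widehat\Phi}\prod_{\{i,\bar i\}}\frac{\operatorname{Sur}(m_i,s_i)\operatorname{Sur}(m_i,s_{\bar i})}{m_i!}.$$

**Proof.** Label the edges and attach their ends by independent uniform surjections. Each $G$ arises from $\prod_{\{i,\bar i\}}m_i!$ choices. Given the degrees, the half-edges of each kind are paired by a uniform bijection. We use switchings, in the manner of McKay [17].

Put two kinds in the same *scale* if $\log m_i\asymp\log m_j$. First consider one scale, and let $M$ be its smallest edge count. Fix degrees that satisfy the bounds, so that all are at most $\operatorname{polylog}(M)$. Write $\xi$ for any quantity bounded in absolute value by $\operatorname{polylog}(M)/M$.

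A *defect* is a potential pair of half-edges that forms a loop, or two disjoint potential pairs that join the same two distinct vertices. List the defects, loops first. Let $\mathcal A$ be the event that none in some initial segment of the list occurs. For a set $F$ of disjoint pairs, let $q(F)$ be the product of the corresponding numbers $1/m_i$. We claim that

$$\mathbb P(F\text{ occurs}\mid\mathcal A)\le(1+\xi)\,q(F)\quad\text{if }|F|\le3, \tag{4}$$

with a matching lower bound if $F$ is the next defect in the list.

For the upper bound, take a pairing in $\mathcal A$ that contains $F$. For each $(h,h')\in F$ in turn, choose a pair $(g,g')$ of the same kind whose vertices are at distance at least two from those of $F$. Replace the two pairs by $(h,g')$ and $(g,h')$. There are $(1-\xi)m_i$ choices at each step, and the result determines the original pairing and the choices. A defect is created only if both switched pairs are loops. That defect is a double edge, and $\mathcal A$ excludes no double edge while loops remain possible. This proves (4).

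For the lower bound, take a pairing in $\mathcal A$ and insert $F$ by the reverse switchings. Each result has at most $1/q(F)$ preimages. The result lies in $\mathcal A$ unless the original graph has a path or cycle, of length at most three, that starts and ends at vertices of $F$. By (4), this exception has probability $\xi$: summing over such paths, each pair but the last contributes a factor $\operatorname{polylog}(M)$, and the last contributes $\xi$.

The sum of $q(F)$ over all defects is at most $\operatorname{polylog}(M)$. Up to $\xi$, it equals the sum $\lambda$ of the two subtracted terms of $\Phi$, restricted to the scale. By the chain rule, the probability of having no defect is $\sim e^{-\lambda}$.

Now condition every scale on having no defect. By (4), a given pair of vertices is joined in a given scale with probability $\xi$. The lower scales and the prescribed set occupy at most $\sqrt M$ pairs. So conflicts between scales have infinitesimal probability. The terms of $\widehat\Phi$ that mix scales are also infinitesimal, being at most $m_i\operatorname{polylog}(m_j)/m_j$ with $m_i\le\sqrt{m_j}$.

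It remains to average over the degrees, one scale at a time. Take them to be independent copies of the $D_{\zeta_i}$. By Lemma 8, conditioning on their sums multiplies probabilities by at most $M^{O(1)}$. Poisson tail bounds then show that the degree bounds hold with probability $\approx1$.

Apply Hoeffding's inequality to the degrees truncated at those bounds. Outside an event of probability at most $\exp(-M^{1/4})$, every $a_{ij}$ is within $\min(m_i,m_j)^{2/3}$ of its replacement, and every $\sum_x\eta^i_xd^i_x$ is within $m_i^{-1/3}$ of its replacement. Then $\Phi\approx\widehat\Phi$ on the scale. Both are bounded by $\operatorname{polylog}(M)$ under the degree bounds, so the exceptional event is negligible. □

## 5. Two-variable networks

Fix arbitrary truth values for the root atoms that involve only named individuals, including atoms without arguments. We average over these values at the end.

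### 5.1. Colors and types

The *0-type* $t_0(x)$ records the root atoms that involve $x$ alone, and the name of $x$ if it has one.

The *color* $\operatorname{col}(x,y)$ of an ordered pair of distinct elements records the root atoms that involve exactly $x$ and $y$. It also records an auxiliary fair coin that orients the pair, so that a color $e$ always differs from its reverse $\bar e$. Colors between named individuals are fixed. The other unordered pairs are colored independently, with probabilities $p_e=p_{\bar e}$ that are polynomials in $\theta$. Write $p(C)=\sum_{e\in C}p_e$.

Define

$$t_{r+1}(x)=\big(t_r(x),\ \{(\operatorname{col}(x,y),t_r(y)):y\ne x\}\big).$$

There are finitely many $r$-types. Let $\mathbf n_r$ be the vector that counts the elements of each. It determines $N$ and all the earlier count vectors.

By induction, the truth at $(x,y)$ of a two-variable formula of quantifier depth at most $r$ depends only on $t_r(x)$, $t_r(y)$, whether $x=y$, and the color of the pair. Definition axioms unfold into two-variable formulas. So, for large $r$, the event $\mathbf A$ is determined by the support of $\mathbf n_r$.

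We study the passage from $\mathbf n_r$ to $\mathbf n_{r+1}$. Fix a possibly nonstandard pair $(\theta,\mathbf n_r)$ of positive probability, and discard the random colors of probability zero. By symmetry we may condition on a particular assignment of $r$-types to elements. Call its fibers *classes*.

Besides fixing the 0-types, the conditioning event $\mathcal C$ imposes two sorts of conditions on each element $x$:

- certain pairs (color, class) are not seen from $x$;
- in each of at most $K$ lists of such pairs, some pair is seen from $x$.

The conditions depend only on the class of $x$. Here $K$ is standard, and we choose it to bound the number of colors as well. Probabilities in the next subsection are conditional on $\mathcal C$.

### 5.2. Typical blocks

A *block* is a pair of infinite classes $U,V$ with $|U|\ge|V|=n$. We take each unordered pair of classes once, and allow $U=V$, the *diagonal* case. View the block as a matrix of colors, with rows $U$ and columns $V$.

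Let $m_e$ be the number of entries of color $e$. Call $e$ *light* if $m_e\le n\operatorname{polylog}(n)$, and *heavy* otherwise. Let $H$ be the set of heavy colors, and $H_x$ the set of those that occur in row $x$. For $e\in H$, put

$$\mu_e=\sum_{x\in U:\ e\in H_x}\Big(1+\frac{n\,p_e}{p(H_x)}\Big).$$

**Lemma 10.** *Almost surely, in every block:*

*(a) every column contains every heavy color at least twice;*

*(b) if $e$ is light and $m_e$ is infinite, every row and column has at most $\operatorname{polylog}(m_e)$ entries of color $e$;*

*(c) if $e$ is heavy, then $\mu_e/n$ exceeds every standard power of $\log n$;*

*(d) every row that contains a light color has $p(H_x)\ge\big(1-K(\log n)^2/n\big)\,p(H)$.*

**Proof.** Take distinct $x,x'$ in $W$, where $W$ is $U$ or $V$. For each other element $y$, independently and with probability $1/2$, exchange $\operatorname{col}(x,y)$ and $\operatorname{col}(x',y)$. These exchanges preserve the unconditioned measure and every $m_e$. If an orbit meets $\mathcal C$, then at least a fraction $4^{-K}$ of it lies in $\mathcal C$, since it suffices to leave at most $2K$ witnesses in place.

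Condition on $m_e$, and let $d(x)$ count the entries of color $e$ in the row or column of $x$. On an orbit, $d(x)+d(x')$ is constant, and $d(x)-d(x')$ is a sum of independent signs, up to an error of 1. By Hoeffding's inequality, for infinite $D$,

$$\mathbb P\big(d(x)\ge D,\ d(x')\le D/2\big)\le4^Ke^{-D/20}\min\{1,\,2m_e/|W|\}. \tag{5}$$

The last factor bounds the probability that $d(x)+d(x')>0$.

For (a), take $W=V$ and $D=m_e/n$. Some column has $d\ge D$. A union bound over pairs shows that all columns have $d>D/2$.

For (b), take $D=4m_e/|W|+40\log m_e$, which is at most $\operatorname{polylog}(m_e)$. At least half of $W$ has $d\le D/2$. Summing (5) over pairs therefore bounds the expected number of elements with $d\ge D$ by $4^{K+1}/m_e$.

For (c) and (d), fix one of the finitely many candidates for $H$.

For (c), reveal everything except the colors of the block's entries that have colors in $H$. Reveal also the set of colors in each row and column, and suppose that every column contains all of $H$. At most $n+|\{x:e\in H_x\}|$ entries of color $e$ are the only such entry in their row or in their column. Any other entry of color $e$ can be given any color of $H_x$ without altering the revealed information. So a given position in row $x$ holds such an entry with probability at most $p_e/p(H_x)$. The conditional mean of $m_e$ is thus at most $\mu_e+n$. By Markov's inequality, almost surely $m_e\le(\mu_e+n)\log n$, which gives (c).

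In a diagonal block, (d) follows from (a). Otherwise fix $e\in H$ with $p_e/p(H)\ge(\log n)^2/n$, and a standard $k$. Let $\mathcal Y_x$ be the event that row $x$ has an entry with color outside $H$, and that the block has at most $n(\log n)^k$ such entries. Let $\mathcal B_x\subseteq\mathcal Y_x$ require further that row $x$ misses $e$, that at least half of its entries have colors in $H$, and that every column contains every color of $H$ at least twice.

On $\mathcal B_x$, some $e'\in H$ occurs at least $n/(2K)$ times in row $x$. Recolor any $t=\lceil\log n\rceil$ of those entries with $e$. The result lies in $\mathcal C\cap\mathcal Y_x$, and its probability is at least $(p_e/p(H))^t$ times that of the original. Each result has at most $K$ preimages. Hence

$$\mathbb P(\mathcal B_x)\le K\Big(\frac{2Kt}{(\log n)^2}\Big)^t\,\mathbb P(\mathcal Y_x)\le n^{-2}\,\mathbb P(\mathcal Y_x).$$

Since $\sum_x\mathbb P(\mathcal Y_x)\le n(\log n)^k$, almost surely no $\mathcal B_x$ occurs. Together with (a) and (b), this proves (d). □

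### 5.3. The probability of a census

The *profile* of an element of an infinite class records its class, its color towards each element of a finite class, and the set of colors that it sees in each infinite class. There are finitely many profiles $\tau$. Let $n_\tau$ count the elements with profile $\tau$.

In each block, regard the light colors as kinds of edges, keeping one from each pair $e,\bar e$ in a diagonal block. The two ends of a kind lie at the row and at the column of an entry. The *census* $z$ lists all the $n_\tau$ and the edge counts $m_i$ of all kinds. Profiles determine the sets $S_i$, so $s_i$ and $|S_i\cap S_j|$ are linear in $z$.

Fix a standard modulus $q$. The *shape* of an outcome records

- the colors among the elements of finite classes, and the set $H$ of each block;
- the residues of $z$ modulo $q$;
- for each of the forms $n_\tau$, $m_i$ and $m_i-s_i$, either its finite value or the fact that it is infinite.

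There are countably many shapes. Given the shape, $\mathbf n_{r+1}$ is an affine function of $z$ with integer coefficients.

A shape and the class sizes impose linear equations and congruences on $z$. Call the shape *admissible* if

- these equations and congruences have an integer solution;
- its colors and occurring profiles conform to $\mathcal C$ and use only colors of positive probability;
- in each block, its column profiles contain $H$, and its row profiles meet $H$ and satisfy (d);
- in each block, the kinds with finite edge counts can be placed on their vertex sets without loops or repeated pairs.

Almost every outcome has an admissible shape.

By the Smith normal form, the integer solutions are $z=z_0+Bw$ with $w\in{}^*\mathbb Z^d$. Here $B$ is a standard integer matrix of rank $d$, and $z_0$ is a standard rational affine function of $\mathbf n_r$. Solvability depends only on linear equations and congruences in $\mathbf n_r$. We identify $z$ with $w$, and also allow $w\in{}^*\mathbb R^d$.

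Fix an admissible shape and a standard $k\ge1$. Let $X_k$ be the set of real $z$ at which

- the forms declared infinite are positive and infinite;
- $m_i\ll n(\log n)^k$ and $m_i\ll s_i(\log m_i)^k$ for every infinite $m_i$;
- $\mu_e/n$ exceeds every standard power of $\log n$, for every $e\in H$.

Here $n$ refers to the block in question. The set $X_k$ is a countable intersection of sets definable from $(\theta,\mathbf n_r)$. It is invariant under finite translations, because they change each positive $n_\tau$, $m_i$, $s_i$ and $\mu_e$ by a factor $\approx1$.

Let $\mathcal E_{k,z}$ be the following internal event: the colors among finite classes are those of the shape; the census, computed with the shape's sets $H$, is $z$; and $d^i_x\le(\log m_i)^{k+2}$ for every $m_i$ declared infinite.

**Lemma 11.** *For each admissible shape there is a function $f\ge0$, definable from $(\theta,\mathbf n_r)$ by a formula that depends only on the shape, such that $f$ is locally exponential on each $X_k$ and*

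$$\mathbb P(\mathcal E_{k,z}\mid\mathcal C)\sim f(z)/Z$$

*at the integer points of $X_k$. The number $Z>0$ depends only on $(\theta,\mathbf n_r)$. Moreover, given $\mathcal E_{k,z}$ for such a point, with probability $\approx1$ we have $m_e\ge\mu_e/10$ for every $e\in H$.*

**Proof.** Given the 0-types, $\mathcal E_{k,z}$ implies $\mathcal C$. So we may work with independent colors and absorb the probability of $\mathcal C$ into $Z$.

Up to a factor that we also absorb, profiles can be assigned to elements in $1/\prod_\tau n_\tau!$ ways. The pairs that meet a finite class contribute a constant times $\prod_\tau c_\tau^{n_\tau}$, where the constant and the $c_\tau$ are products of color probabilities. After applying Stirling's formula to the infinite $n_\tau$, these factors have the required form. Given the assignment, the blocks are independent, so we treat one block.

Fix the graph $G$ of its light entries, and let $d_x$ count those in row $x$. Suppose first that $U\neq V$. The probability that $t$ independent colors form exactly the set $C$ is

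$$w_C(t)=\sum_{D\subseteq C}(-1)^{|C\setminus D|}p(D)^t.$$

So the remaining entries give the prescribed sets $H_x$ with probability $\prod_xw_{H_x}(n-d_x)$.

Conditioned on this event, the rows are independent. A remaining entry of row $x$ has a given color $e\in H_x$ with probability at least $1/n$, by symmetry. That probability is also at least $p_e/(2p(H_x))$, because with probability at least $1/2$ the other entries already display all of $H_x$.

A column meets at most $\operatorname{polylog}(n)$ edges of $G$, so it expects at least $\mu_e/(5n)$ entries of color $e$. By Chernoff's bound, with probability $\approx1$ every column has at least $\mu_e/(10n)$ of them. Thus the columns' requirements on $H$ cost a factor $\approx1$. This also gives the last assertion.

We next remove the dependence on $d_x$. Condition $n$ independent colors to form exactly $C$, and let $\kappa\le K$ be the expected number of colors that occur once. The probability that some color occurs only in the last $d$ positions is $d\kappa/n+O(d^2/n^2)$. Hence

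$$\frac{w_C(n-d)\,p(C)^d}{w_C(n)}=1-\frac{d\kappa}{n}+O(d^2/n^2).$$

Put $\eta_x=\log\big(p(H)\,w_{H_x}(n-1)/w_{H_x}(n)\big)$. Since $\sum_xd_x^2\le n\operatorname{polylog}(n)$,

$$\prod_xw_{H_x}(n-d_x)\sim W\,p(H)^{-\sum_xd_x}\exp\Big(\sum_x\eta_xd_x\Big),\qquad W=\prod_xw_{H_x}(n).$$

By (d), rows with light entries have $|\eta_x|=O((\log n)^2/n)$. This is at most $\operatorname{polylog}(m_i)/m_i$ for every infinite $m_i$ of the block.

Now suppose that $U=V$. The pairs outside $G$ all have colors in $H$ with probability $p(H)^{n(n-1)/2-|G|}$. Given this, they are independent, and the same Chernoff bound applies. In this case we put $W=p(H)^{n(n-1)/2}$ and $\eta_x=0$.

In both cases, sum over $G$. The kinds with finite counts have a number of placements that is determined by the shape, and their contribution to $\sum_x\eta_xd_x$ is infinitesimal. For each such placement, apply Lemma 9 to the other kinds, with weights $\eta_x$ at row ends and 0 at column ends. Up to a factor $\approx1$ and a positive constant determined by the shape, the block contributes

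$$W\,e^{\widehat\Phi}\prod_{\text{kinds }e}\Big(\frac{p_e}{p(H)}\Big)^{m_e}\prod_{\{i,\bar i\}:\ m_i\text{ infinite}}\frac{\operatorname{Sur}(m_i,s_i)\operatorname{Sur}(m_i,s_{\bar i})}{m_i!}.$$

The class sizes are fixed, so the logarithms of $W$ and of the first product are affine in $z$. Lemma 8 and Stirling's formula handle the second product.

Finally, $\widehat\Phi$ is definable, and its terms that mix scales are infinitesimal throughout $X_k$. Within a scale, a finite shift of $z$ changes the replacement for each $a_{ij}$ by at most $\operatorname{polylog}(M)$, and each term of $\widehat\Phi$ by at most $\operatorname{polylog}(M)/M$. So $e^{\widehat\Phi}$ is locally exponential too. □

### 5.4. One round of refinement

**Lemma 12.** *If $F(\theta,\mathbf n_{r+1})$ is tame, then so is its conditional expectation given $\mathbf n_r$, as a function of the pairs $(\theta,\mathbf n_r)$ of positive probability.*

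**Proof.** We may assume that $F$ is the indicator of a definable set intersected with a residue class modulo $q$. Given the shape, the congruence is decided, and the definable set pulls back to a definable set $T$ of censuses.

Fix an admissible shape. The events $\bigcup_{z\in X_k}\mathcal E_{k,z}$ increase with $k$. By Lemma 10, their union contains almost every outcome of that shape. By the last assertion of Lemma 11, it contains almost no other outcome.

Write $X_k=\bigcap_jY_{k,j}$ with decreasing definable sets. Lemmas 7 and 11 give

$$\operatorname{st}\mathbb E[F\mid\mathbf n_r]=\sum_{\text{shapes}}\ \sup_k\ \lim_j\ \operatorname{st}\Big(\frac1Z\int_{Y_{k,j}\cap T}f\Big), \tag{6}$$

where the sum runs over the admissible shapes that satisfy the congruence. The same formula holds for $F=1$, and its value is then 1.

Now take a second pair $(\theta',\mathbf n'_r)$ that is indistinguishable from the first and has the same residues. It has the same finite classes, the same ordering of class sizes, and the same admissible shapes. So (6) holds for it with the same defining formulas. Denote its integrals and its normalizer by primes.

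Choose a positive term in the formula for $F=1$ at the first pair. Taking $j$ large gives an integral $I_0$ such that $I_0/Z\asymp1$ and $I'_0/Z'$ is finite. Put

$$c=\operatorname{st}(I'_0/Z')\big/\operatorname{st}(I_0/Z).$$

Let $I$ be any of the integrals with $I/Z$ finite; for each shape and $k$, this covers all large $j$. Lemma 6 gives $I'/I'_0\approx I/I_0$, and therefore $\operatorname{st}(I'/Z')=c\operatorname{st}(I/Z)$.

So (6) at the second pair is $c$ times (6) at the first. The case $F=1$ shows that $c=1$. □

### 5.5. Proof of Theorem 3

For large $r$, the indicator of $\mathbf A$ is a tame function of $\mathbf n_r$. Applying Lemma 12 repeatedly shows that the probability of $\mathbf A$ given $\mathbf n_0$ is a tame function of $(\theta,\mathbf n_0)$.

Suppose for the moment that the number of unnamed elements is Poisson with mean $\nu$. The counts of their 0-types are then independent Poisson variables. Repeat the proof of Lemma 12, with a shape that records only the residues of these counts and which of them take which finite values. Stirling's formula supplies $f$, and $Z=1$. There are now no integer parameters. Hence the probability of $\mathbf A$ has the same standard part at indistinguishable pairs $(\nu,\theta)$.

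We return to a fixed domain size by a circuit argument of the kind used for smoothness laws [3]. Let $\nu$ be an infinite integer, and let $h_j$ be the probability of $\mathbf A$ with $j$ unnamed elements. Fix a structure with $2\nu$ unnamed elements. The truth of $\mathbf A$ in an induced substructure is computed, from the bits that select its unnamed elements, by a circuit of bounded depth and size $\nu^{O(1)}$. Such a circuit has average sensitivity at most $\operatorname{polylog}(\nu)$ [2]. Averaging over the random structure gives

$$2\nu\sum_j\binom{2\nu-1}{j}2^{1-2\nu}\,|h_{j+1}-h_j|\le\operatorname{polylog}(\nu).$$

For standard $C$, the binomial weights with $|j-\nu|\le C\sqrt\nu$ are $\asymp\nu^{-1/2}$. So $h_j\approx h_\nu$ throughout that range. The range carries Poisson mass at least $1-C^{-2}$. Therefore the Poisson average of the $h_j$ is $\approx h_\nu$.

It follows that the probability of $\mathbf A$ has the same standard part at indistinguishable pairs $(N,\theta)$ and $(N',\theta')$ with $N$ infinite. If $N$ is finite, then $N=N'$ and $\theta\approx\theta'$, and continuity gives the same conclusion.

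Finally, $\mathbb P_{N,\theta}(\mathbf A\mid\mathbf E_0)$ is an average of such probabilities over the truth values fixed at the start of this section. The weights are polynomials in $\theta$. Saturation, as in Section 2.3, yields the required partition. □

## 6. Where convergence fails

One example shows that both the coupled semantics and some restriction on evidence are needed.

**Theorem 13.** *There is a two-variable network for which $\overline{\mathbb P}_N(Q)$ does not converge with decoupled parameters, and $\overline{\mathbb P}_N(Q\mid E)$ does not converge with coupled parameters.*

**Proof.** Take $\mathbb P(M(x,y))\in[0,1]$ and $\mathbb P(C(x))=1/2$. Define

$$G(x,y)\Leftrightarrow x\ne y\wedge M(x,y)\wedge M(y,x),\qquad E\Leftrightarrow\forall x\exists y\,G(x,y),$$

$$Q\Leftrightarrow E\wedge\neg\exists x\,\big(\exists y\,(G(x,y)\wedge C(y))\wedge\exists y\,(G(x,y)\wedge\neg C(y))\big).$$

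Fix a graph $G$ that satisfies $E$. If it is a perfect matching, then $Q$ holds. Otherwise some vertex has two neighbors, and $Q$ has probability at most $1/2$. So both upper probabilities are at most $1/2$ for odd $N\ge3$.

For even $N$, both equal 1. Decoupled parameters can select a perfect matching outright. With a coupled parameter tending to 0, the law of $G$ given $E$ concentrates on the graphs with fewest edges, which are the perfect matchings. □

The bound on the number of variables is also sharp.

**Theorem 14.** *There is a coupled network with three logical variables, relations of arity at most three, and a single imprecise assessment, for which $\overline{\mathbb P}_N(Q)$ does not converge.*

**Proof.** Take $\mathbb P(R(x,y))=\theta\in[0,1]$, and let $T_1,T_2$ be ternary roots with probability $q=2^{-40}$. Define

$$W_i(x)\Leftrightarrow\exists z\forall y\,(R(x,y)\to T_i(x,y,z)),$$

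$$Q\Leftrightarrow\exists x\,\big(W_1(x)\wedge W_2(x)\wedge\forall y\,(y=x\vee\neg W_1(y))\big).$$

Let $b_j$ be the binomial probability that $x$ has $j$ successors in $R$. Put

$$g_j=1-(1-q^j)^N,\qquad u=\sum_jb_jg_j,\qquad v=\sum_jb_jg_j^2.$$

Different elements $x$ are independent, so

$$\mathbb P_{N,\theta}(Q)=\frac vu\cdot Nu(1-u)^{N-1}.$$

Let $L$ be a large integer, and let $N$ be $q^{-L}$ or $q^{-L-1/2}$. Then $e^{27L}\le N\le e^{28L}$.

If $N\theta\le20L$, then $u\ge b_0\ge e^{-21L}$. If $N\theta\ge200L$, then $u\le8^L(1-\theta/2)^N+Nq^{3L}=o(1/N)$. In both ranges $\mathbb P_{N,\theta}(Q)=o(1)$ uniformly, and $u\ne1/N$.

In the remaining range, $b_j/b_{j-1}\ge19$ for $j\le L$, and $b_j/b_{j-1}\le201$ for $j>L$. Using $g_j\le Nq^j$, we get

$$\sum_{j<L}b_j\le b_L/18,\qquad\sum_{j>L}b_jg_j\le b_L/1000.$$

If $N=q^{-L}$, then $g_L\to1-1/e$. The bounds above give $v/u\le3/4$, so $\overline{\mathbb P}_N(Q)\le0.75/e+o(1)$.

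If $N=q^{-L-1/2}$, then $g_j\ge1-\exp(-2^{20})$ for $j\le L$, and so $v/u\ge0.99$. By continuity some $\theta$ gives $u=1/N$. Hence $\overline{\mathbb P}_N(Q)\ge0.99/e$. □

## 7. Conclusion

We have shown that coupled two-variable credal networks give convergent answers under regular evidence, whatever their intervals. One consequence concerns domain complexity: for a fixed network, query, regular evidence and tolerance, a finite table approximates the upper probability for all domain sizes. The two semantics of [4] differ in this respect, as a decoupled two-variable network can remain sensitive to the parity of the domain forever.

Several questions remain. Our use of saturation does not show how to compute the table or the limit, and one may ask whether an oracle for the theory of the real exponential field would suffice. It is also natural to ask whether Theorem 3 extends to counting quantifiers, and to the guarded fragment with relations of higher arity.
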